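# The Cost of Change Detection for Every Action Set in Piecewise-Stationary Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang, Varshney and Lim proved an $\mathcal O(\sqrt{NKT\log T})$ regret bound for piecewise-stationary combinatorial semi-bandits with $N$ segments, $K$ base arms, horizon $T$ and monotone $L$-Lipschitz rewards. Their upper bound treats every action set and keeps the gaps fixed. Their lower bound uses singletons and gaps that vanish with $T$. We determine how far the upper bound can be improved for each action set $\mathcal F$. With fixed gaps, the optimal leading term is $L\sqrt{N\,\Gamma(\mathcal F)\,T}$, up to a logarithm of the super-arm size $m$, where $\Gamma(\mathcal F)$ is an explicit weighted covering number. For independent base arms, the factor $\sqrt K$ can drop to $K^{1/4}$. For independent base arms and $\ell_1$-Lipschitz rewards, the worst case over action sets is $\widetilde\Theta(Lm^{1/4}\sqrt{NKT})$, whereas the best previous bound grows as $m^{1/2}$.

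## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a set of base arms, called a super arm, and observes the outcomes of its members. The expected reward may be a nonlinear function of the base-arm means (Chen et al., 2013). In the piecewise-stationary version, these means jump at unknown times. The agent must therefore keep sampling arms that it believes to be poor.

Zhou et al. (2020) proposed `GLR-CUCB`, which explores all base arms at a common rate and runs one change-point detector per arm. Their regret bound has a logarithmic term for learning each segment and a $\sqrt{NKT\log T}$ term for detecting changes. They also proved an $\Omega(\sqrt{NKT})$ lower bound. Its instances have singleton super arms and changes that shrink with $T$, so they do not satisfy the segment-length assumption of the upper bound. This leaves open what detection must cost on a given action set.

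Later work removed assumptions and prior knowledge (Chen et al., 2021) and gave general detection-based frameworks (Gerogiannis et al., 2026). The reduction of Wei and Luo (2021) converts an optimistic algorithm with stationary regret $c\sqrt T$ into one with regret $\widetilde{\mathcal O}(c\sqrt{NT})$. Applied to `CUCB`, it gives $\widetilde{\mathcal O}(L\sqrt{NKT})$ for $\ell_2$-Lipschitz rewards and $\widetilde{\mathcal O}(L\sqrt{mNKT})$ for $\ell_1$-Lipschitz rewards. To our knowledge these are the best bounds for the two classes, even with independent arms. For linear rewards, independence is known to help (Combes et al., 2015).

These bounds charge as much for detecting a change as for learning the new means. Detection can be cheaper. Estimating $b$ independent means to Euclidean accuracy $a$ takes about $b/a^2$ samples, while noticing that they have moved by $a$ takes about $\sqrt b/a^2$ (Ingster and Suslina, 2003). We work out the effect of this difference on regret.

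Our contributions are as follows.

- **A lower bound for every action set.** We prove an $\Omega(L\sqrt{N\Gamma(\mathcal F)T})$ bound on instances with long segments, fixed gaps and fixed change sizes.
- **A matching algorithm.** Its leading term exceeds the lower bound by a factor $\mathcal O(\sqrt{\log(em)})$ for $\ell_2$-Lipschitz rewards, $\mathcal O(\log(em))$ for $\ell_1$, and a universal constant for $\ell_\infty$. It does not know $N$, and it needs no condition on segment lengths or change sizes.
- **A fourth-root law.** For independent arms and $\ell_1$-Lipschitz rewards, the optimal dependence on $m$ is $m^{1/4}$. The lower bound survives when the agent also observes a noisy super-arm reward. An example shows that the saving can disappear when the gaps shrink with $T$.

Section 2 gives the model and the detector, and Section 3 gives the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 evaluates them on examples. Complete proofs are in the appendices.

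## 2 Problem Formulation and Background

### 2.1 Piecewise-Stationary Combinatorial Semi-Bandits

The action set $\mathcal F$ is a family of nonempty subsets of $[K]$ whose union is $[K]$, and $m=\max_{S\in\mathcal F}|S|$. The outcome vectors $X_1,\dots,X_T\in[0,1]^K$, $T\ge2$, are independent over time and have means $\mu_t$. Their laws are fixed in advance and are constant on each of at most $N$ intervals, called *segments*.

At time $t$ the agent plays $S_t\in\mathcal F$ and observes $X_{k,t}$ for $k\in S_t$. It knows $\mathcal F$, $T$ and the reward function $r$. We write $x_B$ for the restriction of a vector $x$ to $B$, and $x^+$ for its positive part.

**Assumption 2.1.** Each $r_\mu(S)$ takes values in $[0,L]$, is nondecreasing in $\mu$, and satisfies
$$|r_\mu(S)-r_{\mu'}(S)|\le L\|(\mu-\mu')_S\|_p .$$

Zhou et al. use $p=2$, Wang and Chen (2017) use $p=1$, and the condition of Chen et al. (2013) corresponds to $p=\infty$. The range condition is ours, and it can be met by shifting $r$ and enlarging $L$.

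Let $\Delta_t(S)=\max_{S'}r_{\mu_t}(S')-r_{\mu_t}(S)$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be its smallest and largest positive values. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t(S_t).$$
This is the regret of Zhou et al. with approximation ratio $\alpha=1$. We do not restrict computation. All constants hidden in $\mathcal O$ and $\Omega$ are universal.

*Remark 2.1.* Zhou et al. also reveal a super-arm reward, but they assume nothing about its noise and their algorithm does not use it. We omit it. If a bounded unbiased reward is observed, Theorem 5.1 can fail for action sets with few super arms. Proposition 5.2 treats that feedback.

### 2.2 The Weighted Covering Number

We consider three settings, each with a weight function $\varphi$ and an exponent $\beta$.

| Setting | Norm | Base arms within a round | $\varphi(b)$ | $\beta$ |
|---|---|---|---|---|
| (I) | $1\le p\le2$ | independent | $b^{2/p-1/2}$ | $2/p-1$ |
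| (D) | $1\le p\le2$ | arbitrarily dependent | $b^{2/p}$ | $2/p-1$ |
| (M) | $p=\infty$ | either | $1+\ln b$ | $0$ |

We set $1/\infty=0$ and $\lambda=1+\ln m$.

**Definition 2.2.** A sequence $C_0,\dots,C_J\in\mathcal F$ is *legal* if every *block* $B_j=C_j\setminus\bigcup_{i<j}C_i$ is nonempty. Write $b_j=|B_j|$. The *weight* of the sequence is $\sum_{j=1}^J\varphi(b_j)$, and $\Gamma=\Gamma(\mathcal F)$ is the largest weight of a legal sequence. The sequence is *private* if $C_i\cap B_j=\emptyset$ whenever $j\ge1$ and $i\ne j$.

The block $B_0$ carries no weight because the optimal super arm is monitored for free. The unweighted length of a longest legal sequence is the Grundy covering number (Brešar et al., 2014). For disjoint groups of arms, sums of logarithms as in (M) appear in the work of Chen, He and Zhang (2024).

### 2.3 A Change-Point Detector for a Block of Arms

For a block $B$ of size $b$, put $|x|_B=b^{\beta/2}\|x_B\|_2$ in (I) and (D), and $|x|_B=\|x_B\|_\infty$ in (M). In all three settings,
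$$\|x_B\|_p\le|x|_B\le b^{1/p}\|x\|_\infty. \tag{1}$$

Fix a reference vector $\nu$, a super arm $C\supseteq B$ and a scale $a\in(0,1]$. Let $n=\lceil32\varphi(b)/a^2\rceil$. A *test* plays $C$ for $2n$ rounds and computes the averages $Y,Y'$ of the two halves.

- In (I) and (D), the test is positive if $b^\beta\langle(Y-\nu)_B,(Y'-\nu)_B\rangle\ge a^2/2$.
- In (M), the test is positive if $|Y-\nu|_B\ge3a/4$.

Quadratic statistics of this kind are standard in high-dimensional change detection (Enikeeva and Harchaoui, 2019).

**Algorithm 1: `Probe`$(C,B,a)$**

1. Let $s^*$ be the least integer with $8^{s^*-1}\ge3\ln T$.
2. For $s=1,\dots,s^*$, run $8^s$ fresh tests. Quit if the fraction of positive tests is below $c_s=\frac12+2^{-s-2}$.
3. If every stage passes, raise an alarm.

The thresholds decrease so that an unsuccessful probe is short on average, even when the change is borderline.

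## 3 The `Cover-and-Probe` Algorithm

The algorithm estimates the means, splits the arms into blocks by a greedy cover, and probes the blocks at random times. Dividing $r$ by $L$, we describe it for $L=1$.

**Algorithm 2: `Cover-and-Probe`**

*Input:* $T$ and $\varepsilon\in(0,1]$. Put $\zeta=\varepsilon m^{-\beta}K^{-1/p}/128$. For epochs $i=1,2,\dots$, until time $T$:

1. **Estimate.** For each $k$, play a super arm containing $k$ for $\lceil2\zeta^{-2}\ln(2KT)\rceil$ rounds. Let $\nu_k$ be the average outcome of $k$ in these rounds.

2. **Cover.** Choose $C_0$ maximizing $r_\nu$. Set $B_0=C_0$, $\pi_0=\varepsilon m^{-\beta}$ and
$$g(S)=\max\{\varepsilon,\ r_\nu(C_0)-r_\nu(S)\}.$$
While the set $U$ of uncovered arms is nonempty, choose $C_j$ minimizing $g(S)/|S\cap U|^\beta$ among the super arms that meet $U$. Let $\pi_j$ be this minimum, and let $B_j=C_j\cap U$. For all $j\ge0$ put $g_j=\pi_jb_j^\beta$.

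3. **Set rates.** Let $\mathcal A_j$ consist of the scales $a\in\{1,\frac12,\frac14,\dots\}$ with
$$a\ge\underline a_j:=\frac{\pi_j}{64}\Big(\frac1m+\frac{b_j}K\Big)^{1/p}.$$
Define $\psi_j(a)=\min\{a,\lambda^\beta a^2/g_j\}$ and $n_j(a)=\lceil32\varphi(b_j)/a^2\rceil$. Put
$$V=\sum_{j\ge1}\sum_{a\in\mathcal A_j}g_j\psi_j(a)n_j(a),\qquad D=\sum_{j\ge0}\sum_{a\in\mathcal A_j}\psi_j(a)n_j(a),$$
and $\eta=\min\{\sqrt{i/(VT)},\,1/D\}$, where the first entry is infinite if $V=0$.

4. **Monitor.** Repeat the following *step* until an alarm ends the epoch. Select at most one pair $(j,a)$, each with probability $\eta\psi_j(a)$, and run `Probe`$(C_j,B_j,a)$. If no pair is selected, play $C_0$ once.

The selection probabilities sum to at most $\eta D\le1$.

*Remark 3.1.* For $p=1$, the cover is the greedy cover of Chvátal (1979), whose harmonic-sum argument we adapt. Random checks at several scales, made more frequent after each restart, come from Auer et al. (2019). The small scales catch changes spread over many blocks. Their quadratic weights follow Levin's work investment strategy (see Goldreich, 2017).

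## 4 Regret Upper Bound

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\varepsilon\le\Delta_{\min}/L$. In each of the settings (I), (D) and (M), `Cover-and-Probe` satisfies
$$\mathcal R(T)=\mathcal O\Big(\underbrace{L\lambda^{1/p}\sqrt{N\,\Gamma(\mathcal F)\,T}}_{(a)}+\underbrace{N\Delta_{\max}K^{1+2/p}m^{2\beta}\varepsilon^{-2}\log(KT)}_{(b)}\Big).$$

Term (a) pays for monitoring and detection delay. Term (b) pays for learning the means again after each change.

**Corollary 4.2.**

1. For $p=2$ and $\varepsilon=\Delta_{\min}/L$,
$$\mathcal R(T)=\mathcal O\Big(L\sqrt{N\Gamma T\log(em)}+\frac{NK^2L^2\Delta_{\max}\log(KT)}{\Delta_{\min}^2}\Big).$$
2. For $p=1$ and independent arms, $\Gamma\le K\sqrt m$. Hence term (a) is $\mathcal O(Lm^{1/4}\log(em)\sqrt{NKT})$ on every action set.
3. If $\Delta_{\min}$ is unknown, take $\varepsilon=T^{-1/5}$. The theorem applies once $T\ge(L/\Delta_{\min})^5$, and term (b) is $o(\sqrt T)$ when the other parameters are fixed.

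*Remark 4.1.* The second term in part 1 has the same form as the learning term of `GLR-CUCB`. For known $N$, the detection term of `GLR-CUCB` is $\Delta_{\max}\Delta_{\rm change}^{-2}\sqrt{NKT\log T}$, where $\Delta_{\rm change}$ is the smallest change size. Ours has $\Gamma\log(em)$ in place of $K\log T$, with $\Gamma\le K$. It also has $L$ in place of $\Delta_{\max}\Delta_{\rm change}^{-2}$, and neither of these two prefactors is always the smaller.

The proof uses three lemmas, stated for $L=1$. The first describes the detector.

**Lemma 4.3.** A probe lasts $\mathcal O(n\log T)$ rounds. If its outcomes are i.i.d. with mean $\mu$, then:

1. it raises an alarm with probability at least $1/2$ when $|\mu-\nu|_B\ge a$;
2. it raises an alarm with probability at most $T^{-3}$ when $|\mu-\nu|_B\le a/2$;
3. for every $\mu$, $\mathbb E[\text{length}\cdot\mathbb I\{\text{no alarm}\}]=\mathcal O(n)$.

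The second bounds the cost of monitoring.

**Lemma 4.4.** In every epoch,
$$\underline a_j\ge2b_j^{1/p}\zeta,\qquad n_j(a)=\mathcal O(K/\zeta^2),\qquad D=\mathcal O(K/\zeta),\qquad V=\mathcal O(\lambda^{2/p}\Gamma).$$

The third shows that a change can hurt only in proportion to the rate at which it is detected. It does not require $\nu$ to be accurate.

**Lemma 4.5.** Fix an epoch and a time $t$, and let
$$H=\sum_{j\ge0}\ \sum_{a\in\mathcal A_j:\ a\le|\mu_t-\nu|_{B_j}}\psi_j(a).$$
If $\varepsilon\le\Delta_{\min}$, then $\Delta_t(C_0)\le54H$, and $\Delta_t(C_j)\le2g_j+40H$ for $j\ge1$.

By these lemmas, a step costs $\mathcal O(H+\eta V)$ and raises an alarm with probability at least $\eta H/2$. The terms $H$ therefore add up to $\mathcal O(1/\eta)$ per epoch, and the choice of $\eta$ balances the two costs. Appendix A gives the details.

## 5 Regret Lower Bound

**Theorem 5.1.** Fix one of the three settings and an action set $\mathcal F$. Take a legal sequence $C_0,\dots,C_J$ of weight $G>0$, for instance one with $G=\Gamma(\mathcal F)$. Put $\gamma=1/(32J)$ if the sequence is private, and $\gamma=2^{-J}/16$ otherwise.

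There is a reward function satisfying Assumption 2.1 with the following property. For all $N\ge2$ and $T\ge4NG/\gamma^2$, every policy has
$$\mathcal R(T)\ge2^{-18}L\sqrt{NGT}$$
on some instance with Bernoulli arms and at most $N$ segments. In this instance:

- every segment has length at least $T/(4N)$;
- $\Delta_{\min}\ge L\gamma$;
- every change moves some mean by at least $\gamma/m$;
- the base arms are independent in (I) and (M).

*Proof sketch.* We make $C_0$ optimal and give $C_1,C_2,\dots$ geometrically increasing gaps. Up to a factor of two, the agent must then pay for each block separately. A hidden change in $B_j$ makes $C_j$ optimal, and noticing it takes about $\varphi(b_j)/g_j^2$ observations, where $g_j$ is the gap of $C_j$. An agent that spends little on monitoring must leave some block nearly unobserved during a long window. We start the change there, as Garivier and Moulines (2011) do for a single arm. Appendix B gives the full proof.

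The gaps and change sizes do not depend on $T$. So for $p=2$ and large $T$, these instances satisfy the monotonicity, Lipschitz and segment-length assumptions of Zhou et al.

In setting (D) with $p=2$, we have $\Gamma=K-\min_{S\in\mathcal F}|S|$. Thus, whenever some super arm has at most $K/2$ members, no analysis that uses only marginal laws can improve the factor $\sqrt K$.

The next result shows that the fourth root does not depend on hiding the super-arm reward. Below, $m_0$ is a universal constant.

**Proposition 5.2.** Let $\mathcal F$ consist of all $m$-subsets of $[K]$, where $m\ge m_0$ is even and $K\ge2m$. Consider setting (I) with $p=1$ and $N\ge2$. For all large $T$, the lower bound $\Omega(Lm^{1/4}\sqrt{NKT})$ holds on instances whose gaps do not depend on $T$, even if the agent also observes an independent Bernoulli variable with mean $r_{\mu_t}(S_t)/L$.

The last result shows that the saving from independence requires fixed gaps.

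**Proposition 5.3.** Let $\mathcal F$ consist of two disjoint sets of size $m\ge m_0$. In setting (I), for all $N\ge1$ and $T\ge Nm^{2/p}$, there is a reward function satisfying Assumption 2.1 for which every policy has worst-case regret $\Omega(Lm^{1/p}\sqrt{NT})$.

On this action set, term (a) is smaller by a factor $m^{1/4}$, up to logarithms. Hence some term like (b) is necessary. The case $N=1$ also shows that a reduction which inherits the worst-case stationary rate cannot yield term (a).

## 6 Examples

The table gives the order of $\Gamma$ for $K\ge2m$.

| Action set | $p=2$, (I) | $p=2$, (D) | $p=1$, (I) | $p=1$, (D) | (M) |
|---|---|---|---|---|---|
| All $m$-subsets | $K$ | $K$ | $K\sqrt m$ | $Km$ | $K$ |
| $K/m$ disjoint $m$-sets | $K/\sqrt m$ | $K$ | $K\sqrt m$ | $Km$ | $\frac Km\log(em)$ |

In the second row, $\Gamma=(K/m-1)\varphi(m)$. In the first row, $\Gamma\le K\max_{b\le m}\varphi(b)/b$. This order is attained either by disjoint sets or by sets that share $m-1$ arms. All these sequences are private, so Theorem 5.1 applies at polynomial horizons.

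Three cases with $p=2$ and independent arms show the range of behavior.

- **Two disjoint halves.** Here $\Gamma=\sqrt{K/2}$, so the optimal leading term is $\widetilde\Theta(LK^{1/4}\sqrt{NT})$.
- **Bases of a rank-$m$ matroid.** Exchanging each outside element into a fixed basis gives $\Gamma=K-m$. This includes the $m$-subsets used in the experiments of Zhou et al., for which the factor $\sqrt K$ is necessary when $K\ge2m$.
- **The chain $\{1\},\{1,2\},\dots,[K]$.** Here $\Gamma=K-1$, although one super arm observes every base arm. So the ordinary covering number does not determine the regret.

## 7 Conclusion and Future Work

With fixed gaps, the worst-case cost of change detection on any action set is governed by $\Gamma(\mathcal F)$. This identifies when the factor $\sqrt K$ of `GLR-CUCB` is necessary and when joint detection saves a polynomial factor.

For $p\le2$, a factor $(1+\ln m)^{1/p}$ remains between our bounds. For sequences that are not private, the lower bound needs exponentially small gaps and correspondingly long horizons. It also remains open whether the same rates can be reached with only an approximation oracle.

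# Appendices

By scaling, we take $L=1$ throughout.

## A Detailed Proofs of Theorem 4.1

### A.1 Proof of Lemma 4.3

Let $\delta=\mu-\nu$ and $x=|\delta|_B$. We first show that one test is positive with probability at least $7/8$ if $x\ge a$, and at most $1/8$ if $x\le a/2$.

In (M), a wrong answer requires $|Y-\mu|_B\ge a/4$. By Hoeffding's inequality, this has probability at most $2be^{-na^2/8}\le2e^{-4}<1/8$.

In (I) and (D), let $Z$ be the test statistic and let $\Sigma$ be the covariance matrix of one outcome vector on $B$. Its Frobenius norm is at most $\sqrt b/4$ in (I) and $b/4$ in (D). In both cases $b^\beta\|\Sigma\|_F\le\varphi(b)/4$. Since $Y$ and $Y'$ are independent, $\mathbb EZ=x^2$ and
$$\operatorname{Var}Z=b^{2\beta}\Big(\frac{2\delta_B^\top\Sigma\delta_B}{n}+\frac{\|\Sigma\|_F^2}{n^2}\Big)\le\frac{x^2a^2}{64}+\frac{a^4}{2^{14}}.$$
A wrong answer requires $|Z-x^2|\ge x^2/2$ when $x\ge a$, and $|Z-x^2|\ge a^2/4$ when $x\le a/2$. Chebyshev's inequality bounds both probabilities by $1/8$.

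The tests of a probe are i.i.d. Let $q$ be the probability that one is positive. There are at most $2\cdot8^{s^*}=\mathcal O(\log T)$ tests, which gives the length bound. The three claims follow from Hoeffding's inequality.

1. If $q\ge7/8$, then since $c_s\le5/8$, stage $s$ fails with probability at most $\exp(-8^{s-1})$. These bounds sum to less than $1/2$.
2. If $q\le1/8$, the last stage passes with probability at most $\exp(-8^{s^*-1})\le T^{-3}$.
3. To quit at stage $s\ge2$, the probe must pass stage $s-1$ and fail stage $s$. Since $c_{s-1}-c_s=2^{-s-2}$, either $q\le c_{s-1}-2^{-s-3}$ or $q\ge c_s+2^{-s-3}$. So quitting at stage $s$ has probability at most
$$\exp(-2\cdot8^{s-1}4^{-s-3})=\exp(-2^{s-8}).$$
Such a probe lasts at most $4n8^s$ rounds, and $\sum_s8^s\exp(-2^{s-8})$ is a finite constant. Quitting at stage 1 takes $16n$ rounds. ∎

### A.2 Proof of Lemma 4.4

The first claim follows from $\pi_j\ge\varepsilon m^{-\beta}$.

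We have $n_j(a)\le33\varphi(b_j)/a^2$ and $\varphi(b)\le b^{1+1/p}$. With the first claim, these give $n_j(a)=\mathcal O(K/\zeta^2)$. Using $\psi_j(a)\le a$ and summing a geometric series,
$$D\le\sum_j\frac{66\varphi(b_j)}{\underline a_j}\le\sum_j\frac{33b_j}{\zeta}=\frac{33K}\zeta .$$

For $V$, note that
$$g_j\psi_j(a)n_j(a)\le33\varphi(b_j)\min\{g_j/a,\ \lambda^\beta\}.$$
Over the scales $a>g_j$, the minima sum to at most $2$. Since $g_j/\underline a_j\le64m^{\beta+1/p}$, there are at most $7+(\beta+1/p)\log_2m$ other scales. The sum over $a$ is therefore $\mathcal O(\lambda^{\beta+1}\varphi(b_j))$ in (I) and (D), and $\mathcal O(\varphi(b_j))$ in (M). In every setting this is $\mathcal O(\lambda^{2/p}\varphi(b_j))$. Finally, the greedy sequence is legal, so $\sum_{j\ge1}\varphi(b_j)\le\Gamma$. ∎

### A.3 Proof of Lemma 4.5

Write $\mu=\mu_t$, $\delta=\mu-\nu$ and $x_j=|\delta|_{B_j}$. Let $h_j$ be the contribution of block $j$ to $H$. We claim that every $S\in\mathcal F$ satisfies
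$$|r_\mu(S)-r_\nu(S)|\le g(S)/8+20H. \tag{2}$$

We have $g_j\le1$ and $1\in\mathcal A_j$. So if some $x_j\ge1$, then $H\ge\psi_j(1)=1$ and (2) is trivial. Assume that all $x_j<1$.

Consider only the blocks that meet $S$. There are at most $m$ of them. For such a block, let $u_j$ be the number of arms of $S$ in $B_j\cup B_{j+1}\cup\cdots$. The greedy rule, together with the definition of $\pi_0$, gives
$$\pi_j\le g(S)/u_j^\beta\le g(S). \tag{3}$$

Call a block *small* if $x_j<2\underline a_j$. For any other block, $\mathcal A_j$ contains a scale in $(x_j/2,x_j]$, so $h_j\ge\psi_j(x_j)/4$. Call such a block *large* if $\psi_j(x_j)=x_j$, and *medium* otherwise. We bound the $\ell_p$ norm of $\delta_S$ on each kind of block.

*Small blocks.* By (1) and (3), the norm is at most
$$\frac{g(S)}{32}\Big(\sum_j\Big(\frac1m+\frac{b_j}K\Big)\Big)^{1/p}\le\frac{g(S)}{16}.$$

*Large blocks.* By (1), the norm is at most $\sum_jx_j\le4H$.

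*Medium blocks.* Here $\lambda^\beta x_j^2/g_j\le4h_j$. In (M), this and (3) bound the norm by $2\sqrt{g(S)H}$. In (I) and (D), we have $x_j^2/g_j=\|\delta_{B_j}\|_2^2/\pi_j$, so (3) gives
$$\lambda^\beta\sum_{j\text{ medium}}u_j^\beta\|\delta_{B_j}\|_2^2\le4g(S)H.$$
List the coordinates of $\delta_S$ that lie in medium blocks as $z_1,z_2,\dots$, in reverse order of covering. If $z_u$ belongs to $B_j$, then $u\le u_j$. Hence $\lambda^\beta\sum_uu^\beta z_u^2\le4g(S)H$. For $p<2$ we have $\beta p/(2-p)=1$, and Hölder's inequality yields
$$\|z\|_p^2\le\Big(\sum_uu^\beta z_u^2\Big)\Big(\sum_{u\le m}\frac1u\Big)^\beta\le4g(S)H.$$
For $p=2$ this conclusion is immediate. In every setting, the norm on medium blocks is at most $2\sqrt{g(S)H}\le g(S)/16+16H$.

Adding the three bounds and using the Lipschitz condition proves (2).

Put $\hat g(S)=r_\nu(C_0)-r_\nu(S)\ge0$. Since $g(S)\le\hat g(S)+\varepsilon$, (2) gives
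$$\max_Sr_\mu(S)\le r_\nu(C_0)+\varepsilon/8+20H.$$
Applying (2) once more, and using $\varepsilon\le g(S)$,
$$\Delta_t(S)\le\hat g(S)+g(S)/4+40H.$$
For $S=C_j$ with $j\ge1$ we have $g(S)=g_j$, so the right side is at most $2g_j+40H$. For $S=C_0$ it equals $\varepsilon/4+40H$. As $\Delta_t(C_0)$ is either zero or at least $\varepsilon$, it follows that $\Delta_t(C_0)\le54H$. ∎

### A.4 Proof of Theorem 4.1

By Lemmas 4.3 and 4.4, there is a deterministic integer $W=\Theta(K\zeta^{-2}\log(KT))$ that bounds the length of every estimation phase and every probe. Since $\zeta\le\Delta_{\max}$, there are also deterministic bounds
$$V\le\bar V=\mathcal O(\lambda^{2/p}\Gamma),\qquad D\le\bar D=\mathcal O(\Delta_{\max}W).$$

**False alarms.** Call an alarm false if its whole epoch lies in one segment. By Hoeffding's inequality, an estimation phase inside a segment with mean $\mu$ gives $\|\nu-\mu\|_\infty\le\zeta$, except with probability $T^{-3}$. In that case (1) and Lemma 4.4 give $|\mu-\nu|_{B_j}\le\underline a_j/2$ for all $j$. Each probe then raises an alarm within that segment with probability at most $T^{-3}$.

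A union bound over starting times shows that a false alarm occurs with probability at most $2T^{-2}$. Without false alarms there are at most $N$ epochs. So the epochs after the $N$th contribute $\mathcal O(\Delta_{\max})$ to the expected regret. From now on we consider only the first $N$ epochs.

**Exceptional rounds.** Estimation phases and probes that raise an alarm occupy at most $2NW$ rounds. Steps that begin in the last $W$ rounds of a segment occupy at most another $2NW$ rounds. Together they cost at most $4NW\Delta_{\max}$.

**Regular steps.** Call a step regular if it does not begin in the last $W$ rounds of a segment. It then lies inside one segment. Condition on the history at its start, which determines $H$, $\eta$, $V$ and $D$.

By Lemma 4.3(3) and Lemma 4.5, its expected regret, excluding a probe that raises an alarm, is at most
$$54H+\mathcal O\big(\eta(2V+54DH)\big)=\mathcal O(H+\eta V),$$
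because $\eta D\le1$. There are at most $T$ steps, and $\eta V\le\sqrt{N\bar V/T}$. So the terms $\eta V$ sum to at most $\sqrt{N\bar VT}$.

By Lemma 4.3(1), a regular step raises an alarm with conditional probability at least $\eta H/2$. Each epoch has at most one alarm, so
$$\mathbb E\sum_{\text{regular}}H\le2\,\mathbb E\sum_{\text{regular}}\frac{\mathbb I\{\text{alarm}\}}\eta\le2\sum_{i=1}^N\Big(\sqrt{\frac{\bar VT}i}+\bar D\Big)\le4\sqrt{N\bar VT}+2N\bar D.$$

Altogether $\mathcal R(T)=\mathcal O(\sqrt{N\bar VT}+NW\Delta_{\max})$, which is the stated bound. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.1

**The reward function.** For $1\le j\le J$, set $g_j=1/(32J)$ if the sequence is private, and $g_j=2^{j-J}/32$ otherwise. Thus $\min_jg_j=\gamma$. Let $\mu^0=(\frac12,\dots,\frac12)$, and define
$$r_\mu(C_0)=\tfrac12,\qquad r_\mu(C_j)=\tfrac12-g_j+\min\big\{2g_j,\ \|(\mu-\mu^0)^+_{B_j}\|_p\big\}.$$
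All other super arms have reward $0$. Assumption 2.1 holds.

Let $\Delta^0(S)$ be the gap of $S$ under $\mu^0$. Every $S\in\mathcal F$ satisfies
$$\sum_{j\ge1:\ S\cap B_j\ne\emptyset}g_j\le2\Delta^0(S). \tag{4}$$
Indeed, $C_i$ meets only blocks with $j\le i$, and in the private case it meets no block with $1\le j<i$. Any other super arm has gap $1/2$, while $\sum_jg_j\le1/16$.

**The changes.** Under the *null law*, all arms are fair coins. They are independent, except that in (D) the arms of each $B_j$, $j\ge1$, share one coin.

Put $\theta_j=8g_jb_j^{-1/p}\le1/4$. The alternative $(j,\sigma)$ adds $\theta_j\sigma$ to the means on $B_j$ and keeps the same dependence structure. Call its mean vector $\mu^{j,\sigma}$. The vector $\sigma$ is drawn from the following prior.

- In (I), it is uniform over the sign vectors with at least $b_j/2$ positive entries.
- In (D), it is the all-ones vector.
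- In (M), it is a uniformly random standard basis vector.

Under any such alternative, $C_j$ has reward $\frac12+g_j$, and every other super arm has reward at most $\frac12$.

**Lemma B.1.** Let $q_j=\varphi(b_j)/(256g_j^2)$ and $n=\lfloor q_j\rfloor$. Let $\Lambda_\sigma$ be the likelihood ratio of $n$ outcome vectors on $B_j$, under $(j,\sigma)$ relative to the null law. Then $\Lambda=\mathbb E_\sigma\Lambda_\sigma$ satisfies $\mathbb E_0\Lambda^2\le7$.

*Proof.* This is the second-moment method of Ingster and Suslina (2003). Drop the index $j$, and note that $4n\theta^2\le\varphi(b)b^{-2/p}$.

In (D), $\mathbb E_0\Lambda^2=(1+4\theta^2)^n\le e$. In the other settings, for independent draws $\sigma,\sigma'$ from the prior,
$$\mathbb E_0\Lambda^2=\mathbb E_{\sigma,\sigma'}\prod_k(1+4\theta^2\sigma_k\sigma'_k)^n.$$
In (M), this is at most $1+e^{4n\theta^2}/b\le1+e$. In (I), the prior has density at most $2$ relative to uniform signs, so it is at most
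$$4\cosh(4n\theta^2)^b\le4\cosh(b^{-1/2})^b\le4\sqrt e<7.\qquad∎$$

**One period.** Let $Q=\lfloor N/2\rfloor$, $\ell=\lfloor T/(4Q)\rfloor$ and $\rho=\sqrt{G\ell}$. Then
$$\ell\ge T/(8Q)\ge T/(4N)\ge G/\gamma^2.$$
Divide time into $Q$ periods of $4\ell$ rounds. Any leftover rounds keep the last law in use.

Fix a policy. We choose the laws one period at a time, so that each period has expected regret at least $2^{-15}\rho$. The choices depend on the policy but not on its realized actions, and later choices do not affect the regret of earlier periods.

Suppose the earlier periods are fixed, and consider using the null law throughout the current one. If its expected regret is at least $2^{-15}\rho$, keep it.

Otherwise, let $M_j$ count the plays in this period that meet $B_j$. By (4), $\sum_jg_j\mathbb E_0M_j\le2^{-14}\rho$. So some $j$ satisfies
$$\mathbb E_0M_j\le2^{-14}\frac{\rho\,\varphi(b_j)}{Gg_j}.$$
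Put $w=\lceil\rho/g_j\rceil$. The inequality $\ell\ge G/\gamma^2$ gives
$$256q_j\le w\le\min\{\ell,\ 2\rho/g_j\}.$$
The middle $2\ell$ rounds of the period therefore contain at least $\ell/w\ge\ell g_j/(2\rho)$ disjoint windows of length $w$. In one of these windows, the expected number of plays that meet $B_j$ is at most $2^{-13}\varphi(b_j)/g_j^2=q_j/32$.

Let $A$ be the event that this window contains more than $q_j$ such plays. By Markov's inequality, $\mathbb P_0(A)\le1/32$.

Now start the alternative $(j,\sigma)$ at the beginning of this window, and keep it until the period ends. Index the outcome vectors on $B_j$ by the successive plays in the window that meet $B_j$. The event $A$ is determined by the first $\lfloor q_j\rfloor$ of these vectors, the earlier history, the outcomes outside $B_j$, and the agent's randomness. Only the first of these ingredients changes its law, and it is independent of the others. By Cauchy–Schwarz and Lemma B.1,
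$$\mathbb E_\sigma\mathbb P_{j,\sigma}(A)=\mathbb E_0[\Lambda\,\mathbb I_A]\le\sqrt{7/32}<0.47. \tag{5}$$

Choose $\sigma$ with $\mathbb P_{j,\sigma}(A)\le1/2$. Outside $A$, at least $w/2$ plays in the window miss $B_j$, and each of them costs at least $g_j$. The expected regret of the period is thus at least $g_jw/4\ge\rho/4$.

**All periods.** The resulting instance has at most $2Q\le N$ segments, each of length at least $\ell$. Its positive gaps are at least $\gamma$, and every change moves some mean by $\theta_j\ge\gamma/m$. Since $Q\ge N/3$,
$$\mathcal R(T)\ge2^{-15}Q\sqrt{G\ell}\ge2^{-15}\sqrt{NGT/24}\ge2^{-18}\sqrt{NGT}.\qquad∎$$

### B.2 Proof of Proposition 5.2

Let $b=m/2$. Fix a super arm $C_0$ and $J=\lfloor(K-m)/b\rfloor$ disjoint blocks $B_j$ of size $b$ outside it. Put $G=Jb^{3/2}=\Omega(K\sqrt m)$, $g=1/(32J)$ and $\theta=8g/b$. Use the null law and the alternatives of setting (I) in Appendix B.1.

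Since $\binom{2b}b\ge2^b$, each $\sigma$ in the support of the prior can be given its own *tag* $\tau(\sigma)$, a $b$-subset of $C_0$. Set $r_\mu(C_0)=\frac12$ and
$$r_\mu\big(B_j\cup\tau(\sigma)\big)=\tfrac12-g+\big(2g-\|(\mu^{j,\sigma}-\mu)^+_{B_j}\|_1\big)^+.$$
All other super arms have reward $0$. Assumption 2.1 holds, and the gaps take finitely many values that do not depend on $T$.

Under the null law every tagged super arm has gap $g$, so (4) holds. Under $(j,\sigma)$, every play that misses $B_j$ costs at least $g$. The argument of Appendix B.1 therefore applies once we show that the left side of (5) is at most $1/2$ with the extra feedback.

Under $(j,\sigma)$, the reward of $B_j\cup\tau(\sigma')$ differs from its null value only if
$$|\{k:\sigma'_k=1,\ \sigma_k=-1\}|<b/8.$$
Call such a play *informative*. No other super arm changes its reward. For fixed $\sigma'$, Hoeffding's inequality shows that this condition has prior probability at most $2e^{-b/16}$.

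Stop the process as soon as $A$ is decided, so that at most $n=\lfloor q_j\rfloor$ plays meeting $B_j$ are observed in the window. Let $\mathbb P_2$ be the joint law of $\sigma$ and the stopped process. Let $\mathbb P_1$ be the same law, except that the observed super-arm rewards keep their null means. Then (5) gives $\mathbb P_1(A)<0.47$.

Under the null law, the plays are independent of $\sigma$. Also $\mathbb E_0\Lambda_\sigma^2=(1+4\theta^2)^{nb}\le e^{\sqrt b}$. By Cauchy–Schwarz, each of the $n$ plays is informative with $\mathbb P_1$-probability at most $(2e^{\sqrt b-b/16})^{1/2}$.

An informative play contributes $\mathcal O(g^2)$ to $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)$, and other plays contribute nothing. Since $ng^2\le b^{3/2}$, the chain rule gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\mathcal O\big(b^{3/2}e^{\sqrt b/2-b/32}\big).$$
For $m\ge m_0$, Pinsker's inequality yields $\mathbb P_2(A)\le1/2$. ∎

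### B.3 Proof of Proposition 5.3

We use a random-labeling argument in the style of soft covering (Wyner, 1975). Let $\mathcal F=\{C_0,C_1\}$, and put
$$\ell=\lfloor T/N\rfloor,\qquad\theta=(512\ell)^{-1/2},\qquad g=\theta(m/8)^{1/p}\le1/16.$$

Draw $M=\lfloor e^{m/64}\rfloor$ uniform sign vectors on $C_1$. For an ordered pair $\sigma,\sigma'$ of them, the count $|\{k:\sigma_k=1,\sigma'_k=-1\}|$ is below $m/8$ with probability at most $e^{-m/32}$. By a union bound, we can fix the vectors so that all these counts are at least $m/8$.

Let $\mu^\sigma$ equal $\frac12+\theta\sigma$ on $C_1$ and $\frac12$ on $C_0$, with independent Bernoulli arms. Given labels $y_\sigma\in\{\pm1\}$, set $r_\mu(C_0)=\frac12$ and
$$r_\mu(C_1)=\tfrac12-g+\max_{\sigma:\,y_\sigma=1}\big(2g-\|(\mu^\sigma-\mu)^+_{C_1}\|_p\big)^+,$$
where an empty maximum is zero. Assumption 2.1 holds, and the separation of the vectors gives $r_{\mu^\sigma}(C_1)=\frac12+y_\sigma g$.

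Let $\Lambda_\sigma$ be the likelihood ratio of $\ell$ outcome vectors under $\mu^\sigma$, relative to fair coins. Then $\mathbb E_0\Lambda_\sigma^2=(1+4\theta^2)^{\ell m}\le e^{m/128}$. For uniformly random labels and $m\ge m_0$,
$$\mathbb E_y\mathbb E_0\Big|\frac1M\sum_\sigma y_\sigma\Lambda_\sigma\Big|\le\Big(\frac{e^{m/128}}M\Big)^{1/2}\le\frac12.$$
Fix labels for which the inner expectation is at most $1/2$. If $\sigma$ is uniform among the $M$ vectors, then any guess $\hat y\in\{\pm1\}$ based on the $\ell$ outcome vectors has $\mathbb E[\hat y\,y_\sigma]\le1/2$. It is therefore wrong with probability at least $1/4$.

Draw $\sigma$ independently for each of $N$ consecutive segments of length $\ell$, and extend the last segment to time $T$. Each of the first $N\ell$ plays is a guess of the current label, and a wrong guess costs $g$. The expected regret is at least $N\ell g/4=\Omega(m^{1/p}\sqrt{NT})$, so some realization of the segments has at least this regret. ∎
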